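\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,tikz}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\sign}{sign}

\title[Simple Computation of the Bergsma--Dassios Sign Covariance]{Simple Computation of the Bergsma--Dassios Sign Covariance for Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Weihs, Drton and Leung (2016) proved that $t^*$, the sample version of the Bergsma--Dassios sign covariance, can be computed from $n$ possibly tied observations in $O(n^2\log(n))$ operations. We give a short proof in which ties need no separate treatment. It yields a double loop that takes $O(n^2)$ operations and $O(n)$ memory. Adding one binary tree lowers the operation count to $O(n\log(n))$, still for arbitrary data.
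\end{abstract}

\maketitle

\section{Introduction}

The sign covariance $\tau^*$ of \citet{bergsma2014} is a rank-based measure of dependence that, unlike Kendall's $\tau$, detects every departure from independence \citep{grunewald2026,bergsma2026}. Its sample version $t^*$ is an average over quadruples of observations, so evaluating the definition takes on the order of $n^4$ steps. \citet{weihs2016} showed that $O(n^2\log(n))$ operations suffice for every sample. They divide the quadruples into three classes, evaluate the symmetrized kernel on each class, and count the classes with red-black trees after fixing the two rightmost points. Ties lead to a five-part division of the remaining points and to an over-count that a second, reversed pass removes. \citet{heller2016} kept this counting scheme but replaced the trees by tables of cumulative counts, which gives $O(n^2)$ time with $O(n^2)$ memory. For data without ties, \citet{evenzohar2021} and \citet{evenzohar2020} reach $O(n\log(n))$ through identities among permutation patterns.

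In this paper we prove the theorem of \citet{weihs2016} by grouping the quadruples according to their second smallest $x$ value and their second smallest $y$ value. Once these two numbers are fixed, the four points no longer have to be compared with one another. The sum over a group is therefore a fixed polynomial in the entries of a $3\times 3$ table of counts, and running sums supply the tables. The argument needs no classification of quadruples, no correction for ties and no search tree. It also leads to an $O(n\log(n))$ bound for tied data, which we have not found in the literature.

Several of the ideas have precedents. \citet{hoeffding1948} computed his statistic from the quadrant counts around each observation, and cumulative counts were applied to $t^*$ by \citet{heller2016}. Algorithms for the quartet distance between evolutionary trees charge each set of four leaves to a canonical place in a tree \citep{bryant2000,brodal2004}, and our grouping is an analogue for the line. Closest to our work are the formulas of \citet[Theorem~1]{grunewald2026} and \citet[Equation~(25)]{bergsma2026}, which express $\tau^*$ for a finite table as a signed sum of squared determinants. They were derived to show that $\tau^*$ characterizes independence. Applied to the empirical distribution, they give the V-statistic, rather than $t^*$, in $O(n^2)$ operations. Our proof requires no such identity, although writing out our polynomial recovers the determinant formula along with its counterpart for $t^*$.

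\subsection{Background and Setup}

Let $(x_1,y_1),\dots,(x_n,y_n)\in\R^2$ with $n\geq 4$. Coordinates, and even whole observations, may repeat. By a \emph{quadruple} we mean an ordered tuple $\bi=(i_1,i_2,i_3,i_4)$ of distinct indices in $\{1,\dots,n\}$. We write $x_\bi:=(x_{i_1},\dots,x_{i_4})$ and define $y_\bi$ likewise. Our object is the U-statistic
\begin{align}\label{eq:t_star}
t^*:=\frac{(n-4)!}{n!}\sum_{\bi}a(x_\bi)\,a(y_\bi),
\end{align}
where the sum is over all quadruples and, for $z\in\R^4$,
\begin{align*}
a(z):=\sign\big(|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|\big),\qquad \sign(0)=0.
\end{align*}
As usual, comparing two data values counts as one operation, and so does an arithmetic step on integers of $O(\log(n))$ bits. Memory is measured in such integers. Every integer in our algorithms is bounded in absolute value by a fixed polynomial in $n$.

\begin{thm}\label{thm:main}
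For every sample, $t^*$ can be computed exactly with $O(n)$ memory
\begin{enumerate}[(i)]
\item in $O(n^2)$ operations, using only sorting and running sums;
\item in $O(n\log(n))$ operations, using in addition one binary tree of fixed shape.
\end{enumerate}
\end{thm}

Part (i) already contains the result of \citet{weihs2016} and is proved in Section~\ref{sec:quadratic}. Part (ii) is proved in Section~\ref{sec:fast}. Section~\ref{sec:closed} gives a compact formula for use in implementations, and Appendix~\ref{sec:v_stat} extends both parts to the V-statistic.

\subsection{A Preliminary Lemma}

For $z\in\R^4$, let $m(z)$ be the second smallest entry of $z$, counted with multiplicity, and let $U(z):=\{k: z_k>m(z)\}$. For $u\in\R$, write $\sign(z-u)$ for the vector with entries $\sign(z_k-u)$. With $I(\cdot)$ denoting an indicator, put
\[
\phi(\sigma):=I(m(\sigma)=0)\,a(\sigma),\qquad \sigma\in\{-1,0,1\}^4 .
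\]
The following lemma says that $a(z)$ can be found by comparing each entry of $z$ with the single number $m(z)$.

\begin{lem}\label{lem:anchor}
For all $z\in\R^4$,
\begin{align}\label{eq:a_values}
a(z)=\begin{cases}
\phantom{-}1&\text{if $U(z)$ is $\{1,3\}$ or $\{2,4\}$,}\\
-1&\text{if $U(z)$ is $\{1,2\}$ or $\{3,4\}$,}\\
\phantom{-}0&\text{otherwise.}
\end{cases}
\end{align}
Consequently, for all $u\in\R$,
\begin{align}\label{eq:anchor}
I(m(z)=u)\,a(z)=\phi(\sign(z-u)).
\end{align}
\end{lem}

Equation~\eqref{eq:a_values} restates the indicator form of $a$ given by \citet{bergsma2014}. Appendix~\ref{sec:proof} derives the whole lemma from the definition in a few lines.

\section{The Quadratic Algorithm}\label{sec:quadratic}

By \eqref{eq:a_values}, $a$ depends only on the order relations among its arguments. After sorting, we may thus replace the distinct $x$ values by their ranks $1,\dots,r$ and the distinct $y$ values by their ranks $1,\dots,s$. Equal values receive equal ranks, and $r,s\leq n$.

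Call $(m(x_\bi),m(y_\bi))$ the \emph{anchor} of the quadruple $\bi$. Fix a possible anchor $(u,v)$ and assign observation $i$ to the \emph{cell}
\[
\big(\sign(x_i-u),\,\sign(y_i-v)\big)\in\{-1,0,1\}^2 ,
\]
as in Figure~\ref{fig:cells}. Let $N=N(u,v)$ be the $3\times3$ table whose entry $N_c$ is the number of observations in cell $c$.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\draw (-2.2,0)--(2.2,0) node[right]{$y=v$};
\draw (0,-1.3)--(0,1.3) node[above]{$x=u$};
\fill (-1.4,0) circle (2pt);
\fill (0,-0.9) circle (2pt);
\fill (0.8,1.0) circle (2pt);
\fill (1.5,0.5) circle (2pt);
\draw[fill=white] (0,0) circle (2pt);
\end{tikzpicture}
\caption{Four observations and their anchor $(u,v)$, which need not be an observation. The nine cells are the four open quadrants, the four open half-lines and the anchor itself.}
\label{fig:cells}
\end{figure}

By \eqref{eq:anchor},
\[
\sum_{\bi\text{ with anchor }(u,v)}a(x_\bi)\,a(y_\bi)
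=\sum_{\text{all }\bi}\phi(\sign(x_\bi-u))\,\phi(\sign(y_\bi-v)).
\]
The summand on the right depends only on the cells $c_1,\dots,c_4$ of the four observations. To count the quadruples with prescribed cells, choose $i_1,\dots,i_4$ in turn: $i_k$ may be any member of cell $c_k$ that has not yet been used. Hence the sum equals
\begin{align}\label{eq:F}
F(N):=\sum_{\sigma,\rho\in\{-1,0,1\}^4}\phi(\sigma)\,\phi(\rho)\prod_{k=1}^4\big(N_{c_k}-|\{j<k:c_j=c_k\}|\big),
\end{align}
where $c_k:=(\sigma_k,\rho_k)$. The polynomial $F$ has degree at most four, and its integer coefficients depend neither on $n$ nor on the data. It can therefore be evaluated in $O(1)$ operations. As each quadruple has exactly one anchor,
\begin{align}\label{eq:main}
t^*=\frac{(n-4)!}{n!}\sum_{u=1}^r\sum_{v=1}^sF(N(u,v)).
\end{align}

It remains to produce the tables. For fixed $u$, let the three entries of $h_v\in\mathbb{Z}^3$ count the observations with $y_i=v$ that have $x_i<u$, $x_i=u$ and $x_i>u$, respectively. One pass over the data finds all of $h_1,\dots,h_s$. Listing the cells below, on and above the line $y=v$, we have
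\begin{align}\label{eq:rows}
N(u,v)=\Big(\sum_{w<v}h_w,\ h_v,\ \sum_{w>v}h_w\Big).
\end{align}
Algorithm~\ref{alg:quadratic} keeps the first and last of these vectors as running sums. It spends $O(n)$ operations on each $u$ and stores $O(n)$ integers, which proves Theorem~\ref{thm:main}(i). \qed

\begin{algorithm}[ht]
\caption{Computing $t^*$ for arbitrary data.}\label{alg:quadratic}
\begin{algorithmic}[1]
\Procedure{TStar}{$(x_1,y_1),\dots,(x_n,y_n)$}
\State Replace the $x$ values by ranks $1,\dots,r$ and the $y$ values by ranks $1,\dots,s$
\State $\mathit{total}\gets0$
\For{$u=1,\dots,r$}
  \State Find $h_1,\dots,h_s$ in one pass over the data
  \State $\mathit{below}\gets(0,0,0)$ and $\mathit{above}\gets h_1+\dots+h_s$
  \For{$v=1,\dots,s$}
    \State $\mathit{above}\gets\mathit{above}-h_v$
    \State $\mathit{total}\gets\mathit{total}+F(\mathit{below},h_v,\mathit{above})$
    \State $\mathit{below}\gets\mathit{below}+h_v$
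  \EndFor
\EndFor
\State \Return $\mathit{total}/\big(n(n-1)(n-2)(n-3)\big)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{The Near-Linear Algorithm}\label{sec:fast}

As $u$ increases, each observation changes its position relative to the line $x=u$ at most twice. We can thus save work by updating the inner sum of \eqref{eq:main} rather than recomputing it. To do so we store polynomials in a balanced tree, a device that \citet{brodal2004} used for the quartet distance.

For an interval $J\subseteq\{1,\dots,s\}$, define $h_J:=\sum_{v\in J}h_v$ and
\[
P_J(\alpha,\beta):=\sum_{v\in J}F\Big(\alpha+\sum_{w\in J,\,w<v}h_w,\ \ h_v,\ \ \beta+\sum_{w\in J,\,w>v}h_w\Big).
\]
Here $\alpha$ and $\beta$ are vectors of three indeterminates each, which stand for the counts below and above $J$. By \eqref{eq:rows}, the inner sum of \eqref{eq:main} is the constant term of $P_{\{1,\dots,s\}}$. For a single rank we have
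\begin{align}\label{eq:leaf}
P_{\{v\}}(\alpha,\beta)=F(\alpha,h_v,\beta).
\end{align}
If $J$ is cut into a lower interval $K$ and an upper interval $L$, then separating the terms with $v\in K$ from those with $v\in L$ gives
\begin{align}\label{eq:merge}
h_J=h_K+h_L,\qquad P_J(\alpha,\beta)=P_K(\alpha,\beta+h_L)+P_L(\alpha+h_K,\beta).
\end{align}
Each $P_J$ has degree at most four in six variables. It is therefore described by a bounded number of integer coefficients, each of size $O(n^5)$, and applying \eqref{eq:leaf} or \eqref{eq:merge} to these coefficients takes $O(1)$ operations.

Halving $\{1,\dots,s\}$ repeatedly produces a binary tree of $2s-1$ intervals with depth $\lceil\log_2(s)\rceil$. We store $h_J$ and $P_J$ at node $J$. A change in one vector $h_v$ affects only the leaf $\{v\}$ and its ancestors, and these can be recomputed from the bottom up in $O(\log(n))$ operations. After ranking the data, we proceed as follows.
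\begin{enumerate}[(i)]
\item Fill in the tree for $u=0$, where $h_v=(0,0,|\{i:y_i=v\}|)$.
\item For $u=1,\dots,r$, first add $(1,-1,0)$ to $h_{y_i}$ for each $i$ with $x_i=u-1$, and add $(0,1,-1)$ to $h_{y_i}$ for each $i$ with $x_i=u$, updating the tree after every change. Then add the constant term of the root polynomial to a running total.
\item Divide the total by $n(n-1)(n-2)(n-3)$.
\end{enumerate}
The changes in step (ii) turn the vectors $h_v$ for $u-1$ into those for $u$, so the output is $t^*$ by \eqref{eq:main}. The initial sort lists the observations of each $x$ rank, step (i) takes $O(n)$ operations, and step (ii) makes at most $2n$ updates. Since the tree holds $O(n)$ integers, Theorem~\ref{thm:main}(ii) follows. \qed

\section{A Closed Form}\label{sec:closed}

The proofs above do not require simplifying $F$, but an implementation benefits from a shorter expression. Let $e(U)=\pm1$ be the value that \eqref{eq:a_values} attaches to each of the four sets $U$ listed there. For an integer vector $z$ and an integer $u$,
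\[
I(m(z)=u)\,a(z)=\sum_U e(U)\sum_{\delta\in\{0,1\}}(-1)^\delta\,
I\Big(\min_{k\in U}z_k>u,\ \max_{k\notin U}z_k\leq u-\delta\Big),
\]
because the inner sum is the indicator that $m(z)=u$ and $U(z)=U$. Apply this to $x_\bi$ with $(u,U,\delta)$ and to $y_\bi$ with $(v,V,\epsilon)$, and multiply. Each product of indicators confines each of the four observations to one of four disjoint regions, whose counts are
\begin{align*}
A&=|\{i:x_i\leq u-\delta,\ y_i\leq v-\epsilon\}|, & B&=|\{i:x_i>u,\ y_i\leq v-\epsilon\}|,\\
C&=|\{i:x_i\leq u-\delta,\ y_i>v\}|, & D&=|\{i:x_i>u,\ y_i>v\}|.
\end{align*}
The four pairs $(U,V)$ with $V=U$ each admit $A(A-1)D(D-1)$ quadruples, and the four in which $V$ is the complement of $U$ each admit $B(B-1)C(C-1)$. These pairs have $e(U)e(V)=1$. The other eight have $e(U)e(V)=-1$ and each admit $ABCD$ quadruples. Thus
\begin{multline}\label{eq:closed}
F(N(u,v))=4\sum_{\delta,\epsilon\in\{0,1\}}(-1)^{\delta+\epsilon}\big[A(A-1)D(D-1)\\
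+B(B-1)C(C-1)-2ABCD\big].
\end{multline}
For each $(\delta,\epsilon)$, the counts $A,B,C,D$ are sums of entries of $N(u,v)$, so \eqref{eq:closed} may replace \eqref{eq:F} in either algorithm.

As an illustration, take the sample $(1,1),(1,2),(2,1),(3,3),(3,3)$. At the anchor $(1,1)$ only the term $\delta=\epsilon=0$ is nonzero. It has $A=B=C=1$ and $D=2$, so $F=-16$. At $(2,2)$ we have $B=C=0$ and $D=2$ while $A$ takes the values $3,2,2,1$, so $F=4(12-4-4+0)=16$. The anchors $(1,2)$ and $(2,1)$ also give $16$ each, and the rest give $0$. Hence $t^*=32/120=4/15$.

\section{Conclusion}

The kernel of $t^*$ is determined by the positions of the four points relative to their anchor (Lemma~\ref{lem:anchor}). This fact alone turns $t^*$ into a sum of one fixed polynomial over at most $n^2$ tables of counts. For any pattern of ties, the sum takes $O(n^2)$ operations by a double loop and $O(n\log(n))$ operations with a binary tree, in both cases with linear memory. These are operation counts, and we have not measured the sample size at which the second algorithm overtakes the first.

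\appendix

\section{Modifications for the V-Statistic}\label{sec:v_stat}

The V-statistic $t_V^*$ is the average of $a(x_\bi)a(y_\bi)$ over all $n^4$ tuples $\bi$, with repeated indices allowed. The number of tuples with prescribed cells is now $N_{c_1}N_{c_2}N_{c_3}N_{c_4}$. We substitute this for the product in \eqref{eq:F} and divide the total by $n^4$. Nothing else in Sections~\ref{sec:quadratic} and~\ref{sec:fast} changes, so Theorem~\ref{thm:main} also holds for $t_V^*$.

The bracket in \eqref{eq:closed} then becomes $(AD-BC)^2$. Summing over $u$ and $v$ gives the determinant formula of \citet{grunewald2026} and \citet{bergsma2026} for the empirical distribution.

\section{Proof of Lemma \ref{lem:anchor}}\label{sec:proof}

There are three ways to match the positions $1,2,3,4$ into two pairs. Call $|z_i-z_j|+|z_k-z_l|$ the length of the matching $ij|kl$, so that $a(z)$ is the sign of the length of $12|34$ minus the length of $13|24$. Sort the entries as $z_{(1)}\leq\dots\leq z_{(4)}$ and put $\ell:=z_{(3)}+z_{(4)}-z_{(1)}-z_{(2)}$. The matching that pairs $z_{(1)}$ with $z_{(2)}$ has length $\ell-2(z_{(3)}-z_{(2)})$, and the other two have length $\ell$. If $z_{(2)}=z_{(3)}$, then $a(z)=0$ and $|U(z)|\leq1$. Otherwise $|U(z)|=2$, and the matching formed by $U(z)$ and its complement is the only one shorter than $\ell$. This proves \eqref{eq:a_values}.

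Now let $\sigma=\sign(z-u)$. The sign function is nondecreasing, so $m(\sigma)=\sign(m(z)-u)$. If $m(z)\neq u$, both sides of \eqref{eq:anchor} therefore vanish. If $m(z)=u$, then $m(\sigma)=0$ and $U(\sigma)=\{k:z_k>u\}=U(z)$, so $\phi(\sigma)=a(\sigma)=a(z)$ by \eqref{eq:a_values}. \qed

\end{document}
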